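\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=22mm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{corollary}[theo]{Corollary}
\newtheorem{setting}[theo]{Setting}
\theoremstyle{definition}
\newtheorem{ex}[theo]{Example}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{Which feedback laws are optimal for smooth\\ strictly convex compositional costs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
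\maketitle

\begin{abstract}
In compositional optimal control problems whose cost has a positive definite Hessian, neural networks (NNs) approximate the optimal control without the curse of dimensionality. For convex costs, Gr\"une, Kleinberg, Kruse \& Sperl (arXiv:2511.05339) obtain such a result for the attained cost only. We ask which feedback laws can be optimal if the cost is strictly convex but its Hessian may degenerate. The answer is that all continuous ones can. Every continuous function of $n$ variables is exactly the first optimal control of a problem with linear dynamics, scalar input, horizon $2n+2$, and a strictly convex terminal cost composed, along a fixed graph, of affine maps and $O(n^2)$ infinitely differentiable functions of at most three variables. Thus minimization removes the classical obstruction to a smooth version of Kolmogorov's superposition theorem, and strict convexity gives no protection against the curse of dimensionality. The order of the horizon is optimal: nodes of $d$ variables require a horizon of at least $n/(d-1)$. Two variables per node suffice for a longer horizon, while one never does.
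\end{abstract}

\tableofcontents

\section{Introduction}

The effort needed to approximate a function of prescribed smoothness grows, in general, exponentially with the number of its variables. Neural networks (NNs) escape this curse of dimensionality (COD) when the function is assembled from smooth functions of few variables (see, e.g., \cite{Poggio,KG}). In optimal control, such a compositional structure is visible in the dynamics and the costs, whereas the object to be approximated is the minimizer. One therefore needs to know how much of the structure survives minimization.

Kang and Gong \cite[Theorem~6.2]{KG} showed that the optimal control can be approximated without the COD if the Hessian of the cost functional with respect to the control is positive definite. Gr\"une, Kleinberg, Kruse, and Sperl verified this hypothesis for linear dynamics with suitable separated stage costs \cite[Corollary~3.7]{GKKS}. They also treated convex cost functionals \cite[Theorem~4.5]{GKKS}. Since minimizers need not be unique there, they replace strong approximation, which measures the error in the control, by weak approximation, which measures the excess cost. Between the two hypotheses lies strict convexity in the ordinary sense. It makes the optimal control unique and continuous, so strong approximation is meaningful, but it allows the Hessian to be singular. Which feedback laws occur in this case?

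Two lines of earlier work bear on this question. The first is inverse optimality. Baes, Diehl, and Necoara \cite{BDN} proved that every continuous feedback law solves a parametric program that is jointly convex in the state and the control; for piecewise affine laws see \cite{HGL,Nguyen}. The cost in \cite{BDN} is an unstructured function of all variables. The second is Hilbert's thirteenth problem. By the theorems of Kolmogorov and Arnold \cite{K56,Arnold,K57}, every continuous function is a superposition of \emph{continuous} functions of few variables. With \emph{smooth} constituents this fails, even for analytic functions (Hilbert \cite{Hilbert}; see Vitushkin \cite{Vitushkin} for finite smoothness). Recent smooth variants accordingly restrict the target \cite{Samadi} or are approximate \cite{Song}. This suggests that smooth compositional costs should have rather special minimizers.

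We show that they do not, and we determine what is needed for this to happen. First, every continuous feedback law is exactly the first optimal control of a linear problem with a strictly convex terminal cost whose nonlinear nodes are $C^\infty$ functions of at most three variables (Theorem~\ref{thm:universal}). For scalar input the horizon is $2n+2$, and the graph is fixed and has $O(n^2)$ nonlinear nodes. Consequently the COD persists for strong approximation in problems where weak approximation is cheap and the optimal control is unique (Corollary~\ref{cor:nn}). Second, we prove a partial regularity theorem for minimizers of smooth convex compositional costs, without any nondegeneracy assumption (Theorem~\ref{thm:regularity}). It shows that the horizon must grow linearly in $n$, and that two is the least number of variables per node for which all continuous laws occur (Corollary~\ref{cor:horizon}).

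Section~\ref{sec:prelim} fixes the framework. Section~\ref{sec:upper} contains the representation theorem and its consequences for NNs. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

We use the following notation. Throughout, $\Omega=[0,1]^n$, and $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear map. Smooth means $C^\infty$. A manifold is a nonempty embedded smooth submanifold, without boundary and of constant dimension, of a Euclidean space. A box is a product of compact intervals, which may be points. A continuum is a nonempty compact connected set. We abbreviate $D^2h[v,v]$ to $D^2h[v]$.

\section{Smooth compositional functions and inverse optimality}\label{sec:prelim}

\subsection{Preliminaries on smooth compositional functions}

A compositional function in the sense of \cite{KG,GKKS} is evaluated along a finite directed acyclic graph. Its input nodes and affine nodes are called linear, and the other nodes are called general. We work with the following subclass.

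\begin{defi}\label{def:S}
For $d,D\in\N$ let $\cS_d=\cS_d(\R^D)$ be the smallest vector space of functions on $\R^D$ that contains the affine functions and contains $H(a_1,\dots,a_d)$ whenever $a_1,\dots,a_d\in\cS_d$ and $H\in C^\infty(\R^d)$.
\end{defi}

These are the compositional functions whose general nodes are smooth and have at most $d$ inputs. The space $\cS_d$ is closed under products, because $4ab=(a+b)^2-(a-b)^2$, and hence under partial derivatives. The exponents in \cite{KG,GKKS} are governed by the feature $r_{\max}$, an upper bound for the ratio of the number of inputs of a general node to its order of smoothness. For functions in $\cS_d$ it can be taken arbitrarily small.

We use two classical results. By Whitney's theorem \cite{Whitney}, every closed subset of $\R^d$ is the zero set of a nonnegative smooth function. By Kolmogorov's theorem \cite{K57}, for every $z\in C(\Omega,\R^m)$ there are $\Phi_{kj},\psi_{jl}\in C(\R)$ with
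\begin{equation}\label{eq:kolmogorov}
z_k(x)=\sum_{j=0}^{2n}\Phi_{kj}\Big(\sum_{l=1}^n\psi_{jl}(x_l)\Big),\qquad x\in\Omega,\quad 1\le k\le m .
\end{equation}
As $\Omega$ is compact, we may take these functions to have compact support.

\subsection{Realizing a feedback law}

\begin{setting}\label{set:problem}
Let $n,q,N,d\in\N$. A \emph{$d$-compositional problem} with horizon $N$ consists of a state space $\R^n\times\R^p$, $p\ge0$, and of dynamics $f$, a stage cost $\ell$, and a terminal cost $g$, all with components in $\cS_d$. For $x\in\R^n$ and $U=(u_0,\dots,u_{N-1})\in\R^{qN}$ put
\[
\mathbf x_0=(x,0),\qquad \mathbf x_{k+1}=f(\mathbf x_k,u_k),\qquad
J(x,U)=g(\mathbf x_N)+\sum_{k=0}^{N-1}\ell(\mathbf x_k,u_k),
\]
so that $J\in\cS_d(\R^{n+qN})$. The problem \emph{realizes} $F\colon\Omega\to\R^q$ if for every $x\in\Omega$ the function $J(x,\cdot)$ is convex and has a unique minimizer $U^*(x)$, and $u_0^*(x)=F(x)$.
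\end{setting}

Thus $F$ is the law applied by a receding horizon controller. The map $U^*$ is necessarily continuous. Indeed, given $x_0$ and a sphere centered at $U^*(x_0)$, for $x$ near $x_0$ the function $J(x,\cdot)$ is larger on the sphere than at its center, and convexity places $U^*(x)$ inside. The following adaptation of Hilbert's counting argument \cite{Hilbert} shows that a positive definite Hessian imposes much stronger restrictions.

\begin{ex}\label{ex:hilbert}
Let $d<n$ and $q=1$, and let $F$ be a real entire function whose Taylor coefficients at the center $x_0$ of $\Omega$ are algebraically independent over $\mathbb Q$. Suppose that a $d$-compositional problem realizes $F$ with $D_U^2J(x_0,U^*(x_0))\succ0$. By implicit differentiation of $\nabla_UJ=0$, the $\binom{n+k}{n}$ coefficients of order at most $k$ lie in the field generated by $U^*(x_0)$, the coefficients of the linear nodes, and the derivatives up to order $k+1$ of each general node at one point. These are $O(k^d)$ numbers, which is a contradiction for large $k$. So $F$ has no such realization, whatever the horizon and the size of the graph.
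\end{ex}

\section{Realizing every continuous feedback law}\label{sec:upper}

The construction has two parts. We first append $2n+1$ continuous functions to $F$ so that the graph of the resulting map is the zero set of a function in $\cS_3$. We then turn any such zero set into the set of minimizers of a strictly convex cost.

\subsection{Graphs determined by three-dimensional projections}

For a continuous $s\colon\Omega\to[0,\infty)$, $x\in\Omega$, and $0\le\tau\le s(x)$, let $C^s_\tau(x)$ be the connected component of $\{s\ge\tau\}$ containing $x$, and put $C^s(x)=C^s_{s(x)}(x)$. We call $s$ a \emph{box function} if all these components are boxes. The next lemma uses the shifted grids of Kolmogorov's constructions \cite{K56,K57}. What we need in addition is the box property and the constant sum.

\begin{lemma}\label{lem:box}
There are box functions $s_0,\dots,s_n$ with $\sum_js_j=1$ such that for every $x\in\Omega$ there is $j$ with $C^{s_j}(x)=\{x\}$.
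\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Let $\Box X$ be the smallest box containing $X$. A continuous $s\ge0$ is a box function if and only if $\min_{\Box X}s=\min_Xs$ for every continuum $X\subset\Omega$. Hence uniform limits of box functions are box functions. So is $s\circ p$ if $s$ is a box function and $p$ applies a continuous self-map of $[0,1]$ to each coordinate, since $p(\Box X)=\Box p(X)$.

Put $\vartheta=1-\frac1{4n+4}$ and $s_j^0=0$. We construct box functions $s_j^k$ such that, with $R_k=1-\sum_js_j^k$ and $\omega_k=2^{-k}\min R_k/(4n+4)$,
\begin{gather}
0<R_{k+1}\le\vartheta R_k,\qquad |s_j^{k+1}-s_j^k|\le\vartheta^k,\label{eq:box1}\\
\min_Xs_j^{k+1}\le\min_Xs_j^k+\omega_k\quad\text{for all continua $X$ of diameter at least $\tfrac1{k+1}$}.\label{eq:box2}
\end{gather}
Suppose that the $s_j^k$ are given. For $\delta>0$ define
\[
\Delta_j(a)=\dist\big(a/\delta,\;j+(n+1)\mathbb Z\big),\qquad
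b_j(x)=\min_{1\le l\le n}\min\big\{1,(4\Delta_j(x_l)-1)_+\big\}.
\]
For each $a$, at most one of the $n+1$ indices $j$ has $\Delta_j(a)<1/2$. Hence $\max_jb_j=1$ on $\Omega$. Call the components of $\{x\in\Omega:\min_l\Delta_j(x_l)\ge1/4\}$ the $j$-cells. They are finitely many disjoint boxes of diameter $O(\delta)$. The function $b_j$ vanishes outside their interiors relative to $\Omega$, and its nonempty superlevel sets within a cell are boxes. Choose a coordinatewise map $p_j$ as above that is constant on each $j$-cell and moves points by $O(\delta)$, and set
\[
s_j^{k+1}=s_j^k\circ p_j+\frac{R_k\circ p_j}{2n+2}\,b_j .
\]
The set $\{s_j^{k+1}\ge\tau\}$ is the disjoint union of $\{s_j^k\circ p_j\ge\tau\}$ and at most one box in each cell on which $s_j^k\circ p_j<\tau$. So $s_j^{k+1}$ is a box function.

As $\delta\to0$ we have $s_j^{k+1}\to s_j^k+R_kb_j/(2n+2)$ uniformly. Since $1\le\sum_jb_j\le n+1$ and $0<R_k\le\vartheta^k$, this gives \eqref{eq:box1} for small $\delta$. A continuum that is not contained in a cell meets the relative boundary of every cell that it meets. Each of its points is therefore within $O(\delta)$ of a point of the continuum at which $b_j=0$. This gives \eqref{eq:box2} for small $\delta$.

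The uniform limits $s_j=\lim_ks_j^k$ are box functions with sum $1$. Suppose that for some $x$ and $k$ all the sets $X_j=C^{s_j}(x)$ have diameter at least $1/(k+1)$. Then \eqref{eq:box2} yields $s_j(x)=\min_{X_j}s_j\le s_j^k(x)+\sum_{i\ge k}\omega_i$. Summing over $j$ gives $1\le1-R_k(x)+\frac12\min R_k<1$, a contradiction.
\end{proof}

Next we label the components by points of the plane. This is an embedding of the tree of superlevel sets, in the spirit of the trees used in \cite{K56,Arnold}.

\begin{lemma}\label{lem:label}
For every box function $s$ there is $\pi\in C(\Omega)$ such that, whenever $s(x)=s(x')$, we have $\pi(x)=\pi(x')$ if and only if $C^s(x)=C^s(x')$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
We omit the superscript $s$. Any two of the sets $C_\tau(x)$ are nested or disjoint. Every finite subset of $\Omega$ can thus be ordered, depth first, so that their traces are order intervals. By the compactness theorem of propositional logic, there is a total order on $\Omega$ in which every $C_\tau(x)$ is order convex. Of two disjoint such sets, one entirely precedes the other. Let $(x^k)_{k\ge1}$ be dense in $\Omega$, let $\lambda(C)$ be the sum of $2^{-k}$ over those $k$ for which $x^k$ strictly precedes all points of $C$, and put
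\[
\pi(x)=\int_0^{s(x)}\lambda(C_\tau(x))\,d\tau .
\]
The integrand is monotone with values in $[0,1]$. If $0\le\tau<s(x)$, then $C_\tau(x)$ is a neighborhood of $x$ in $\Omega$, and the integrands of all its points agree on $[0,\tau]$. Together with $0\le\pi\le s$, this shows that $\pi$ is continuous.

Let $s(x)=s(x')=\sigma$. If $C(x)=C(x')$, the two integrands coincide. Otherwise $\sigma>0$, and we may assume that $x$ precedes $x'$. The set $\bigcap_{\tau<\sigma}C_\tau(x)$ is a box in $\{s\ge\sigma\}$, so it does not contain $x'$. Hence $C_\tau(x)\ne C_\tau(x')$ for all $\tau$ close to $\sigma$. Whenever these sets differ and $\tau<\sigma$, the first precedes the second and contains some $x^k$, so that $\lambda(C_\tau(x))<\lambda(C_\tau(x'))$. Therefore $\pi(x)<\pi(x')$.
\end{proof}

\begin{prop}\label{prop:graph}
There is $W\in C(\Omega,\R^{2n+1})$ such that for every $F\in C(\Omega,\R^q)$ the graph of $(F,W)$ is the zero set of a sum of $(n+1)(n+q)$ nonnegative smooth functions, each of three affine forms. The affine forms do not depend on $F$.
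\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
Take $s_j$ from Lemma~\ref{lem:box} and the associated $\pi_j$ from Lemma~\ref{lem:label}, and let $W=(\pi_0,\dots,\pi_n,s_1,\dots,s_n)$. For a point $(x,u,p_0,\dots,p_n,\sigma_1,\dots,\sigma_n)$ of $\R^{n+q+2n+1}$ put $\sigma_0=1-\sum_{j\ge1}\sigma_j$. Consider, for $0\le j\le n$, the conditions
\begin{align}
(p_j,\sigma_j,x_l)&\in\{(\pi_j(\xi),s_j(\xi),\xi_l):\xi\in\Omega\},&&1\le l\le n,\label{eq:cond1}\\
(p_j,\sigma_j,u_k)&\in\{(\pi_j(\xi),s_j(\xi),F_k(\xi)):\xi\in\Omega\},&&1\le k\le q.\label{eq:cond2}
\end{align}
The sets on the right are compact, and the points of the graph satisfy all conditions. By Whitney's theorem it suffices to show that no other point does.

Assume the conditions. The set $X_j=\{\xi:\pi_j(\xi)=p_j,\ s_j(\xi)=\sigma_j\}$ is nonempty, and by Lemma~\ref{lem:label} it lies in a single component $C_j$ of $\{s_j\ge\sigma_j\}$. By \eqref{eq:cond1}, each coordinate of $x$ is the corresponding coordinate of a point of $X_j$. As $C_j$ is a box, $x\in C_j$, and so $s_j(x)\ge\sigma_j$. Both sides of these inequalities sum to $1$, so they are all equalities. Lemma~\ref{lem:label} now gives $\pi_j(x)=p_j$. Finally, for some $j$ we have $C_j=C^{s_j}(x)=\{x\}$. Then $X_j=\{x\}$, and \eqref{eq:cond2} gives $u=F(x)$.
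\end{proof}

\subsection{From zero sets to strictly convex costs}

The following theorem characterizes the minimizers of strictly convex functions in $\cS_d$. The idea is to use the defining function of the graph as a scale parameter. The closer $(x,U)$ is to the graph, the finer the mollification of \eqref{eq:kolmogorov} that the cost evaluates. The resulting singularities are absorbed by flat factors, a standard device for smooth functions (see, e.g., \cite{Tougeron}).

\begin{theo}\label{thm:convex}
Let $d\ge2$, $z\in C(\Omega,\R^m)$, and $\Gamma=\{(x,z(x)):x\in\Omega\}$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\Gamma$ is the zero set of some $h\in\cS_d(\R^{n+m})$.
\item There is $G\in\cS_d(\R^{n+m})$, strictly convex on $\R^{n+m}$, such that $z(x)$ minimizes $G(x,\cdot)$ for every $x\in\Omega$.
\end{enumerate}
Given (i), a graph for $G$ is obtained from one for $h$ by adding linear nodes and $O(n(n+m))$ general nodes, in a pattern that depends only on $n$ and $m$.
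\end{theo}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Fix a smooth convex $E\colon\R\to\R$ with $E=0$ on $(-\infty,0]$ and $0<E'\le1$ on $(0,\infty)$. If (ii) holds, then $h=\|\nabla_UG\|^2+\sum_l\big(E(-x_l)+E(x_l-1)\big)$ proves (i).

For the converse we use two elementary facts.
\begin{enumerate}[label=(\alph*)]
\item For any sequence $H_i\in C^\infty(\R^k)$ there are $\bar\eps_i>0$ such that $\sum_i\eps_iH_i$ converges locally uniformly with all derivatives whenever $0<\eps_i\le\bar\eps_i$.
\item For finitely many $H\in C^\infty(\R\times(0,\infty))$ there is $\eta\in C^\infty(\R)$, zero on $(-\infty,0]$ and positive elsewhere, such that each $\eta(\tau)H(a,\tau)$, extended by zero, is smooth on $\R^2$.
\end{enumerate}
For (a), make the $C^i$ norm of $\bar\eps_iH_i$ on the ball of radius $i$ at most $2^{-i}$. For (b), take $\eta(\tau)=\sum_i\eps_iE(\tau-1/i)$ and apply (a).

\emph{Step 1: the scale parameter.} Let $\Gamma$ lie in the ball of radius $R$ about $0$. Let $\beta\colon\R\to[0,1]$ be smooth with $\beta(0)=0$, $\beta>0$ on $(0,\infty)$, and $\beta=1$ on $[1,\infty)$. The function
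\[
t=\beta\big(h^2+E(\|x\|^2+\|U\|^2-R^2)\big)\in\cS_d
\]
has zero set $\Gamma$ and equals $1$ outside a closed ball $K$. Let $(\theta_i)_{i\ge1}$ be a smooth partition of unity on $(0,\infty)$ subordinate to the intervals $I_1=(\frac13,\infty)$ and $I_i=(\frac1{i+2},\frac1i)$, $i\ge2$, and extend each $\theta_i$ by zero. Intervals with distinct indices of equal parity are disjoint, and $\theta_1(1)=1$.

\emph{Step 2: a moving target.} Extend $z$ to $\R^n$ by the right-hand side of \eqref{eq:kolmogorov}. Put $\varphi(v)=\sqrt{1+\|v\|^2}-1$ on $\R^m$, so that $\|\nabla\varphi\|\le1$ and $D^2\varphi\succ0$. Choose $c>0$ with $D^2\varphi(v)\succeq cI$ for $\|v\|\le1+\max_K\|U-z(x)\|$, and then $\sigma\in(0,1)$ with $c(1-\sigma)^2>\sigma$.

Replace the functions in \eqref{eq:kolmogorov} by mollifications $\Phi^i_{kj},\psi^i_{jl}$. This gives smooth maps $z^i$ with bounded derivatives, and by uniform continuity we can arrange that
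\[
\sup_{\R^n}\|z^i-z\|\le\frac{2^{-i}\sigma}{1+\sup\|D(\theta_i\circ t)\|+\sup\|D^2(\theta_i\circ t)\|}.
\]
Define
\[
w(x,U)=z(x)+\sum_i\theta_i(t(x,U))\big(z^i(x)-z(x)\big).
\]
This map is continuous and satisfies $\|w-z\|\le1$. It equals $z$ on $\Gamma$. Off $\Gamma$ it equals the locally finite sum $\sum_i\theta_i(t)z^i$, so it is smooth there, with $\|D_Uw\|\le\sigma$ and $\|D_U^2w\|\le\sigma$. Outside $K$ it equals $z^1(x)$.

Let $Q(x,U)=\varphi(U-w(x,U))$. Since $w(x,\cdot)$ is a contraction, $Q(x,\cdot)$ has exactly one zero. For $x\in\Omega$ this zero is $z(x)$. Off $\Gamma$ we have
\[
D_U^2Q[v]=D^2\varphi\,[v-D_Uw\,v]-\langle\nabla\varphi,D_U^2w[v]\rangle .
\]
This is at least $(c(1-\sigma)^2-\sigma)\|v\|^2$ on $K\setminus\Gamma$, and it equals $D^2\varphi[v]$ outside $K$. Hence
\begin{equation}\label{eq:QU}
D_U^2Q\succ0\quad\text{off }\Gamma .
\end{equation}
Moreover, for every $i$ there is $C_i\ge0$ such that
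\begin{equation}\label{eq:Qx}
D^2Q[(\xi,v)]\ge-C_i\|\xi\|^2\quad\text{on }\{Q\ge1/i\},\qquad(\xi,v)\in\R^n\times\R^m.
\end{equation}
On the compact set $K\cap\{Q\ge1/i\}$, which misses $\Gamma$, this follows from \eqref{eq:QU} and Young's inequality. Outside $K$ it follows from $D^2Q[(\xi,v)]\ge-\|D^2z^1[\xi]\|$.

\emph{Step 3: the cost.} Each function $E(Q-1/i)$ vanishes near $\Gamma$ and is therefore smooth on $\R^{n+m}$. By (a), for all sufficiently small $\eps_i>0$ we have $\sum_i\eps_iC_i\le1$, and
\begin{equation}\label{eq:G}
G(x,U)=\|x\|^2+\sum_i\eps_iE\big(Q(x,U)-1/i\big)
\end{equation}
is smooth and may be differentiated termwise. From $E''\ge0$, $0\le E'\le1$, and \eqref{eq:Qx} we get $D^2G[(\xi,v)]\ge\|\xi\|^2$. From \eqref{eq:QU} we get $D^2G[(0,v)]>0$ if $v\ne0$ and $Q>0$. Along any line, the second derivative of $G$ is thus positive except at one point at most. So $G$ is strictly convex. Also $G(x,U)\ge\|x\|^2$, with equality if $x\in\Omega$ and $U=z(x)$.

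\emph{Step 4: a finite graph for $G$.} Let $\tilde\theta_i$ be smooth, supported in $I_i$, and equal to $1$ on the support of $\theta_i$. For $\nu\in\{0,1\}$ and $\tau>0$ put
\[
\psi_{\nu jl}(a,\tau)=\sum_{i\equiv\nu\ (2)}\tilde\theta_i(\tau)\psi^i_{jl}(a),\qquad
\Phi_{\nu kj}(a,\tau)=\sum_{i\equiv\nu\ (2)}\theta_i(\tau)\Phi^i_{kj}(a).
\]
For each $\tau$, at most one index of each parity contributes. Hence
\[
w_k=\sum_{\nu=0}^1\sum_{j=0}^{2n}\Phi_{\nu kj}\Big(\sum_{l=1}^n\psi_{\nu jl}(x_l,t),\,t\Big)\quad\text{off }\Gamma .
\]
By (b), choose first $\eta_1$ and then $\eta_2$ such that
\[
\hat\psi_{\nu jl}(a,\tau)=\eta_1(\tau)\psi_{\nu jl}(a,\tau),\qquad
\hat\Phi_{\nu kj}(a,\tau)=\eta_2(\tau)\Phi_{\nu kj}\big(a/\eta_1(\tau),\tau\big)
\]
extend by zero to smooth functions on $\R^2$. Then, on all of $\R^{n+m}$,
\[
S:=\eta_2(t)^2\|U-w\|^2=\sum_{k=1}^m\Big(\eta_2(t)U_k-\sum_{\nu,j}\hat\Phi_{\nu kj}\Big(\sum_l\hat\psi_{\nu jl}(x_l,t),\,t\Big)\Big)^2,
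\]
so $S\in\cS_d$. On $\{Q\ge1/i\}$ we have $t\ge\tau_i$ for some $\tau_i>0$, because this set is closed and misses $\Gamma$, and $t=1$ outside $K$. Let $\kappa_i$ be smooth, equal to $0$ on $(-\infty,\tau_i/2]$ and to $1$ on $[\tau_i,\infty)$. Put
\[
\Xi_i(a,\tau)=\kappa_i(\tau)\,E\Big(\sqrt{1+a/\eta_2(\tau)^2}-1-1/i\Big)\quad\text{for }a,\tau>0,
\]
and $\Xi_i=0$ otherwise. Then $\Xi_i\in C^\infty(\R^2)$ and $\Xi_i(S,t)=E(Q-1/i)$. Indeed, the identity is clear where $t\ge\tau_i$, and elsewhere both sides vanish. By (a) we may take the $\eps_i$ so small that $\Xi=\sum_i\eps_i\Xi_i$ is smooth as well. Therefore
\[
G=\|x\|^2+\Xi(S,t)\in\cS_d .
\]
The construction adds $2(2n+1)(n+m)+O(n+m)$ general nodes, each with at most two inputs, in a fixed pattern.
\end{proof}

\subsection{The representation theorem and neural network approximations}

We now combine the two parts. The plant can be any linear system with invertible system matrix. We extend its state by a register holding the last $N$ inputs.

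\begin{theo}\label{thm:universal}
Let $A\in\R^{n\times n}$ be invertible, let $B\in\R^{n\times q}$, and consider on $\R^n\times\R^{qN}$ the linear dynamics
\begin{equation}\label{eq:dyn}
x^+=Ax+Bu,\qquad(v_1,\dots,v_N)^+=(v_2,\dots,v_N,u)
\end{equation}
with $\ell\equiv0$. Assume that
\[
d=3\ \text{ and }\ q(N-1)\ge2n+1,\qquad\text{or}\qquad d=2\ \text{ and }\ q(N-1)\ge(2n+1)(n+q).
\]
Then for every $F\in C(\Omega,\R^q)$ there is a strictly convex terminal cost $g\in\cS_d(\R^{n+qN})$ for which the problem realizes $F$. The graph of $g$ has $O(n(n+qN))$ general nodes and does not depend on $F$.
\end{theo}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
For $d=3$ let $z=(F,W)$ be as in Proposition~\ref{prop:graph}. For $d=2$ apply \eqref{eq:kolmogorov} to $F$, and let $z$ consist of $F$, the values $a_{jl}=\psi_{jl}(x_l)$, and the values $b_{kj}=\Phi_{kj}(\sum_la_{jl})$. A point $(x,u,a,b)$ lies on the graph of this map if and only if each $(x_l,a_{jl})$ lies on the graph of $\psi_{jl}|_{[0,1]}$, each $(\sum_la_{jl},b_{kj})$ lies on the graph of $\Phi_{kj}$, and $u_k=\sum_jb_{kj}$ for each $k$. By Whitney's theorem, the graph of $z$ is the zero set of a nonnegative function in $\cS_2$.

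In both cases, pad $z$ with zeros to obtain $m=qN$ components, and add the squares of the new variables to the defining function. Let $G$ be given by Theorem~\ref{thm:convex}. The terminal state of \eqref{eq:dyn} is $(A^Nx+\hat CU,U)$, where $\hat C=(A^{N-1}B,\dots,B)$. The function $g(x',v)=G(A^{-N}(x'-\hat Cv),v)$ is strictly convex, has the same general nodes as $G$, and gives $J=G$. Hence $U^*=z$ on $\Omega$, and $u_0^*=F$.
\end{proof}

\begin{remark}
By \eqref{eq:G}, the Hessian $D_U^2J$ is positive definite for each $x$ except at the minimizer, where it vanishes. Theorem~\ref{thm:universal} is therefore consistent with \cite[Theorem~6.2]{KG} and \cite[Corollary~3.7]{GKKS}. For $d<n$, Example~\ref{ex:hilbert} shows that a singular Hessian cannot be avoided in general, even if $F$ is entire.
\end{remark}

In particular, non-uniqueness of minimizers is not the only reason why \cite[Theorem~4.5]{GKKS} has to be a weak result. In the next statement, NNs have the logistic activation, arbitrary depth, and arbitrary real weights. Their size is the number of hidden neurons.

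\begin{corollary}\label{cor:nn}
Let $n,k\in\N$. There is a problem as in Theorem~\ref{thm:universal}, with $d=3$, $q=1$, $N=2n+2$, and $u_0^*\in C^k(\Omega)$, for which the following holds as $\eps\to0$.
\begin{enumerate}[label=(\roman*)]
\item For every $\gamma>1$ there are NNs $U_\eps$ of size $O(\eps^{-\gamma})$ with $J(x,U_\eps(x))-J(x,U^*(x))\le\eps$ on $\Omega$.
\item For no $\gamma\in(0,\frac n{6k})$ are there NNs $U_\eps$ of size $O(\eps^{-\gamma})$ with $\|U_\eps(x)-U^*(x)\|\le\eps$ on $\Omega$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:nn}]
For terminal cost problems with $C^2$ compositional data, convex $J(x,\cdot)$, and bounded optimal controls, \cite[Theorem~4.5]{GKKS} provides weak approximations of size $O(\eps^{-4r-1})$, where $r$ bounds the features $r_{\max}$ of $f$ and $g$. Here $r>0$ is arbitrary. So (i) holds for every problem in Theorem~\ref{thm:universal}.

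For (ii) we use a standard capacity argument. Let $\err_S(F)$ be the uniform distance on $\Omega$ from $F$ to the scalar NNs of size at most $S$. These NNs belong to one architecture with $P=O(S^2)$ parameters, where constants may depend on $n$ and $k$. Their signs have VC dimension $O(P^2S^2)=O(S^6)$ by \cite{KM}. Using disjoint bumps, functions in the unit ball of $C^k(\Omega)$ attain every pattern of values $\pm cL^{-k}$ on a grid of $L^n$ points. Taking $L^n$ larger than the VC dimension shows that the supremum of $\err_S$ over this ball is at least $c'S^{-6k/n}$.

Let $\alpha>6k/n$ and $M\in\N$. The set $\{F\in C^k(\Omega):\err_S(F)\le MS^{-\alpha}\text{ for all }S\}$ is closed. It has empty interior, since otherwise differences of NNs would give $\err_{2S}=O(S^{-\alpha})$ uniformly on the unit ball. By Baire's theorem, some $F$ lies in none of these sets with $\alpha$ rational. Realize this $F$ by Theorem~\ref{thm:universal}.
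\end{proof}

\section{Lower bounds on the horizon}\label{sec:lower}

Theorem~\ref{thm:universal} uses the later controls as auxiliary variables. We now show that their number must be of order $n$, however large the graph is. The count in Example~\ref{ex:hilbert} is of no use here, because the cost may be flat in $U$ at its minimizers. We study instead the zero sets of functions in $\cS_d$.

\subsection{A continuation lemma}

Fix $d\ge1$. A \emph{tower} on $\R^D$ is a finite sequence of maps $a_1,a_2,\dots\colon\R^D\to\R^d$ with associated algebras $\cA_0\subset\cA_1\subset\cdots$ as follows. The algebra $\cA_0$ consists of the polynomials. The components of $a_j$ lie in $\cA_{j-1}$, and $\cA_j$ is generated by $\cA_{j-1}$ and all $H\circ a_j$ with $H\in C^\infty(\R^d)$. Each $\cA_j$ is closed under partial derivatives. Listing the inputs of the general nodes in order shows that any finite subset of $\cS_d$ lies in the last algebra of some tower.

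An \emph{$\cA_j$-manifold} is a nonempty set $\{y\in V:P(y)=0\}$, where $V$ is open, $P\in\cA_j^c$ with $c\ge0$, and $DP$ has rank $c$ on $V$. A \emph{piece} of a set $K$ is a nonempty relatively open subset. A map $a$ is \emph{tame} on $K$ if every piece of $K$ contains a piece whose image under $a$ is a manifold. Tameness passes to pieces.

The next lemma extends identities from $K$ to a manifold. Its use of manifolds of minimal dimension is modeled on arguments for Noetherian rings of smooth functions, as in \cite{Wilkie}. Here tameness takes the place of the Noetherian property.

\begin{lemma}\label{lem:cont}
Let $a_1,\dots,a_j$ be tame on a nonempty set $K\subset\R^D$. Let $\cG\subset\cA_j$ be a finite set of functions vanishing on $K$, and let $b_1,\dots,b_k$ be maps with components in $\cA_j$. Then some $\cA_j$-manifold $M$ contains a piece of $K$ and has the following properties.
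\begin{enumerate}[label=(\roman*)]
\item The functions in $\cG$ vanish on $M$.
\item Each $b_i|_M$ has constant rank.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
We first show, for fixed $j$, that the statement with (i) alone implies the full statement. Among the $\cA_j$-manifolds that contain a piece of $K$ and satisfy (i), choose $M=\{y\in V:P(y)=0\}$ of minimal dimension. Shrink $V$ so that $\emptyset\ne K\cap V\subset M$. Let $\rho$ be the maximal rank of $D(P,b_1)$ on $K\cap V$, and shrink $V$ around a point where it is attained so that the rank is at least $\rho$ on $V$. The minors of order $\rho+1$ belong to $\cA_j$ and vanish on $K\cap V$. Apply the statement with (i) to $K\cap V$ and to the family consisting of $\cG$, the components of $P$, and these minors. After intersecting with $V$ we obtain an $\cA_j$-manifold $M'\subset M$. By minimality it is open in $M$, and $b_1$ has constant rank on it. Repeat this for $b_2,\dots,b_k$.

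We now prove the statement with (i) by induction on $j$, for all $D$ and all towers at once. For $j=0$ let $Y$ be the real Zariski closure of $K$. Let $c$ be the maximal rank, at points of $Y$, of the differentials of the polynomials vanishing on $Y$. The points of smaller rank form a proper algebraic subset of $Y$, so $K$ contains a point of rank $c$. Near such a point $Y$ is a manifold of codimension $c$ \cite[Theorem~2.3]{Milnor}, and hence an $\cA_0$-manifold.

Let $j\ge1$. There is a smooth $H\colon\R^d\to\R^p$ such that, with $\iota(y)=(y,H(a_j(y)))$, each $G\in\cG$ has the form $\tilde G\circ\iota$ with $\tilde G\in\cA_{j-1}[\lambda_1,\dots,\lambda_p]$. This is the last algebra of the tower $a_1,\dots,a_{j-1}$ regarded on $\R^{D+p}$, and these maps are tame on $\iota(K)$. By induction there is a manifold $\tilde M$, defined by equations $\tilde P=0$ from this algebra, that contains $\iota(K')$ for a piece $K'$ of $K$, on which all $\tilde G$ vanish, and on which
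\[
b(y,\lambda)=(a_j(y),\lambda)
\]
has constant rank. By the rank theorem we may shrink $\tilde M$ and $K'$ so that $b$ is a submersion of $\tilde M$ onto a manifold. By tameness we may shrink $K'$ further so that $X=a_j(K')$ is a manifold.

The graph $\Sigma$ of $H|_X$ equals $b(\iota(K'))$, so it is a submanifold of $b(\tilde M)$. Hence $\tilde M\cap b^{-1}(\Sigma)$ is a manifold with tangent spaces $T\tilde M\cap(Db)^{-1}T\Sigma$. It lies in the image of the embedding $\iota$, so it equals $\iota(M)$ for a manifold $M\subset\R^D$. We have $K'\subset M$, and the functions in $\cG$ vanish on $M$.

It remains to find equations for $M$ in $\cA_j$ near a point $y_0\in K'$. Let $R$ be a smooth map on $\R^d$ whose components define $X$ near $a_j(y_0)$ and have independent differentials there. The components of $\tilde P\circ\iota$ and $R\circ a_j$ lie in $\cA_j$ and vanish on $M$ near $y_0$. If their differentials at $y_0$ annihilate $v$, then $D\iota\,v\in T\tilde M$ and $Da_jv\in TX$. Thus $Db\,D\iota\,v=(Da_jv,DH\,Da_jv)\in T\Sigma$, and so $v\in T_{y_0}M$. We can therefore select $\operatorname{codim}M$ of these functions with independent differentials at $y_0$. They define $M$ near $y_0$, which completes the induction.
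\end{proof}

\subsection{Smooth manifolds in compositional zero sets}

From now on $\dim$ is the topological dimension. We use the following facts about subsets of Euclidean spaces \cite[Theorems~III.2, IV.3, VI.7]{HW}.
\begin{enumerate}[label=(D\arabic*)]
\item A countable union of compact sets of dimension at most $k$ has dimension at most $k$.
\item A subset of a $\rho$-dimensional manifold has dimension at most $\rho$, and at most $\rho-1$ if its interior is empty.
\item A continuous map $a$ on a nonempty compact set $K$ has a nonempty fiber of dimension at least $\dim K-\dim a(K)$.
\end{enumerate}
Call a nonempty compact set \emph{pure} if all its pieces have the same dimension. Every piece of a pure set contains a compact set of that dimension. Every nonempty compact $K$ contains a pure set of dimension $\dim K$. To see this, remove all pieces of smaller dimension. Their union has smaller dimension by (D1), and a second application of (D1) shows that the remainder is nonempty and that all its pieces have dimension $\dim K$.

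By Whitney's theorem, zero sets of smooth functions are arbitrary closed sets. Zero sets of functions in $\cS_d$ are not.

\begin{prop}\label{prop:zero}
Let $h\in\cS_d(\R^D)$ vanish on a nonempty compact set $K_0$ of dimension $D-c$. Then $h$ vanishes on a manifold of dimension at least $D-dc$ that meets $K_0$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Choose a tower $a_1,\dots,a_k$ with $h\in\cA_k$. Call $(K,M)$ \emph{admissible} if $M$ is a manifold, $K\subset K_0\cap M$ is nonempty and compact, and
\begin{equation}\label{eq:excess}
d\dim K-(d-1)\dim M\ge D-dc .
\end{equation}
We claim that for $0\le j\le k$ there is an admissible pair $(K,M)$ such that $K$ is pure, $M$ is an $\cA_j$-manifold, and $a_1,\dots,a_j$ are tame on $K$. For $j=0$ take $M=\R^D$ and a pure subset of $K_0$ of dimension $D-c$.

Suppose that $(K,M)$ satisfies the claim for some $j<k$. Apply Lemma~\ref{lem:cont} to the defining functions of $M$ and to all maps $a_I=(a_i)_{i\in I}$ with $I\subset\{1,\dots,j+1\}$. This gives an $\cA_j$-manifold $M'\subset M$ that contains a piece of $K$ and on which every $a_I$ has a constant rank $\rho_I$. Call the nonempty fibers of the maps $a_I|_{M'}$ \emph{leaves}; the choice $I=\emptyset$ gives $M'$ itself. Each leaf $L$ of $a_I$ is a manifold, and locally an $\cA_j$-manifold. For $i\le j+1$, the map $a_i|_L$ has the constant rank $\rho_{I\cup\{i\}}-\rho_I$, and its fibers are again leaves.

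Since $K$ is pure and $\dim M'\le\dim M$, the leaf $M'$ occurs in an admissible pair. Choose an admissible pair $(K_1,L)$ in which $L$ is a leaf of minimal dimension. By (D1) we may shrink $K_1$, keeping its dimension, so that it is pure and lies in an open subset $L_0$ of $L$ that is an $\cA_j$-manifold. We show that $a_1,\dots,a_{j+1}$ are tame on $K_1$. The pair $(K_1,L_0)$ then proves the claim for $j+1$.

Let $i\le j+1$, let $\rho\le d$ be the rank of $a_i|_L$, and let $K'$ be a piece of $K_1$. After shrinking $K'$, the rank theorem places $a_i(K')$ in a $\rho$-dimensional manifold. If $a_i(K')$ has nonempty interior $X$ in that manifold, then $K'\cap a_i^{-1}(X)$ is a piece whose image is the manifold $X$, as required. Otherwise $\rho\ge1$, and $\dim a_i(K')\le\rho-1$ by (D2). Apply (D3) to a compact subset of $K'$ of dimension $\dim K_1$. We obtain a nonempty compact set of dimension at least $\dim K_1-\rho+1$ inside a leaf of dimension $\dim L-\rho$. On passing to this pair, the left-hand side of \eqref{eq:excess} increases by at least
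\[
-d(\rho-1)+(d-1)\rho=d-\rho\ge0 .
\]
The new pair is admissible, contrary to the minimality of $L$. This proves the claim.

Take the pair $(K,M)$ for $j=k$. By Lemma~\ref{lem:cont}, $h$ vanishes on a manifold containing a piece of $K$. Its dimension is at least $\dim K$, and $\dim K\ge D-dc$ follows from \eqref{eq:excess} and $\dim M\ge\dim K$.
\end{proof}

\subsection{Partial regularity of optimal controls and the minimal horizon}

\begin{theo}\label{thm:regularity}
Let $J\in\cS_d(\R^{n+m})$ with $(d-1)m<n$, and let $V\subset\R^n$ be open and nonempty. Assume that for every $x\in V$ the function $J(x,\cdot)$ is convex and has a unique minimizer $U^*(x)$. Then $V$ contains a manifold of dimension at least $n-(d-1)m$ on which $U^*$ is smooth.
\end{theo}

\begin{proof}[Proof of Theorem~\ref{thm:regularity}]
By convexity, the zero set of $h=\|\nabla_UJ\|^2\in\cS_d$ in $V\times\R^m$ is the graph of $U^*$. Since $U^*$ is continuous, its graph $K_0$ over a closed ball in $V$ has dimension $n$. Apply Proposition~\ref{prop:zero} with $D=n+m$ and $c=m$, and intersect the resulting manifold with $V\times\R^m$. This gives a manifold of dimension at least $n-(d-1)m$ inside the graph of $U^*$. Its projection to $\R^n$ is injective, so by the rank theorem it is an embedding near a point of maximal rank. On the image of this embedding, $U^*$ is smooth.
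\end{proof}

Most continuous functions have no regularity of this kind.

\begin{lemma}\label{lem:generic}
There is a residual set of functions $F\in C(\Omega)$ whose restriction to any manifold of positive dimension in $\Omega$ fails to be smooth.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Let $X_k$ be the set of those $F$ for which there is a unit speed $C^1$ curve $\gamma\colon[0,1/k]\to\Omega$ such that $\gamma'$ and $F\circ\gamma$ are $k$-Lipschitz. It is closed by the Arzel\`a--Ascoli theorem, and it suffices to show that its interior is empty.

The function $b(y)=\sum_l\dist(y_l,\mathbb Z)^2$ is periodic and Lipschitz. Along every unit speed line it is piecewise quadratic with second derivative $2$. By compactness, its oscillation on every unit segment is at least some $c>0$. Let $F_0$ be Lipschitz, let $\eps>0$, and put $F=F_0+\eps b(\cdot/\delta)$. For $\gamma$ as above and $\delta\le1/k$, the curve $\tau\mapsto\gamma(\delta\tau)/\delta$, $0\le\tau\le1$, is uniformly within $k\delta$ of a parametrized unit segment. So the oscillation of $F\circ\gamma$ on $[0,\delta]$ is at least $\eps c-O(\delta)$, uniformly in $\gamma$. For small $\delta$ this exceeds $k\delta$, and then $F\notin X_k$. Such functions $F$ are dense in $C(\Omega)$.
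\end{proof}

Let $N_d(n)$ be the least horizon with which $d$-compositional problems with $q=1$ realize every $F\in C(\Omega)$, and let $N_d(n)=\infty$ if there is none. The dynamics may be nonlinear, and the state dimension and the graphs may depend on $F$.

\begin{corollary}\label{cor:horizon}
For $F$ in a residual subset of $C(\Omega,\R^q)$, every $d$-compositional problem that realizes $F$ satisfies $(d-1)qN\ge n$. Moreover,
\[
N_1(n)=\infty,\qquad n\le N_2(n)\le2n^2+3n+2,\qquad\frac n{d-1}\le N_d(n)\le2n+2\quad\text{for }d\ge3 .
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:horizon}]
Apply Theorem~\ref{thm:regularity} with $V=(0,1)^n$ and $m=qN$, and apply Lemma~\ref{lem:generic} to the first component of $F$. This gives the first assertion and the lower bounds. The upper bounds are those of Theorem~\ref{thm:universal}.
\end{proof}

\begin{remark}
The dimension in Theorem~\ref{thm:regularity} is sharp. For $d\ge2$ take $F$ on $[0,1]^{d-1}$ as in Lemma~\ref{lem:generic}. By Whitney's theorem and Theorem~\ref{thm:convex}, it is the minimizer map of a smooth strictly convex $G$ on $\R^d$. Let $J(x,U)=\sum_{k=1}^mG(x^{(k)},U_k)$, where the $x^{(k)}$ are disjoint blocks of $d-1$ coordinates of $x$. On a manifold in $(0,1)^n$ on which $U^*$ is smooth, each block has zero differential, since otherwise $F$ would be smooth along an arc. Such a manifold has dimension at most $n-(d-1)m$.
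\end{remark}

\section{Conclusion}\label{sec:conclusion}

Smoothness, compositional structure, and strict convexity together place no restriction beyond continuity on the optimal feedback law, once the horizon is a suitable multiple of the dimension. For horizons below $n/((d-1)q)$ they force the law to be smooth along submanifolds. Strong approximation results that avoid the COD must therefore rest on a further assumption, such as the positive definite Hessian in \cite{KG}. Without one, they fail even if the optimal control is unique, while the weak approximation of \cite{GKKS} remains available.

For each fixed $d\ge3$ we have determined the minimal horizon up to a constant factor. Its exact value remains open, as does its order for $d=2$, which lies between $n$ and $n^2$.

\end{document}
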